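\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{problem}[definition]{Problem}
\newtheorem{example}{Example}

\newcommand{\lef}{\mathcal{L}}
\newcommand{\pre}{\mathcal{P}}
\newcommand{\n}{\mathcal{N}}
\newcommand{\ri}{\mathcal{R}}
\newcommand{\ti}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}
\title{The Universes of Scoring Games That Behave Like Normal Play}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Stewart observed that Pirates and Treasure, with the same positive treasure on every vertex, adds like a normal play game. He asked for a classification of the scoring games that do so. We solve this problem for universes, that is, sets of finite scoring games that contain the numbers and are closed under options, negation and the disjunctive sum. Say that a game has \emph{wage} $x$ if, once every move is taxed $x$ points, moving first is never a disadvantage in any of its positions, and makes no difference where one player has no move. A universe obeys Stewart's normal play outcome table if and only if its games have a common wage $x\geq 0$. The maximal such universes form a one-parameter family of partially ordered groups.

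We deduce this from a dichotomy for all universes, in which the wage may also be negative or, in a limiting sense, $-\infty$. Either a universe has a wage and satisfies a mean value theorem, or copies of some game $G-G$ can cost a player an amount linear in their number. In particular, every universe that is a group has a wage. We also show that changing the sign of the points need not turn normal play behaviour into mis\`ere play behaviour.
\end{abstract}

\section{Introduction}

In Pirates and Treasure \cite{pt}, Left and Right own ships on the vertices of a graph. A move takes one ship to a neighbour that nobody has visited, and collects the treasure there. Play stops when the player to move is stuck, and the richer player wins.

Sums of these positions are badly behaved in general. Stewart noticed, however, that if every treasure has the same value $x>0$, then outcomes combine as they do under normal play, with ties in the place of second player wins. He asked for a definition and a classification of the scoring games that behave in this way \cite[Section 3.1]{pt}. He also asked whether such games always behave like mis\`ere games when the points change sign \cite[Section 3.2]{pt}.

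Several well behaved classes of scoring games are known; see \cite{survey} for a survey. Milnor \cite{jm} studied games in which moving first never hurts, and in which one player can move exactly when the other can. They form a group, and Hanner \cite{oh} showed that they have mean values. Johnson \cite{wj} found a group among the games whose length has fixed parity, and in this group moving first can hurt. Stewart \cite{tame} showed that the games in which every move earns exactly $x>0$ points form a copy of Conway's normal play games \cite{onag}. He also proposed a wider class of ``tame'' games, but found that it is not closed under sums. The guaranteed games of Larsson, Nowakowski and Santos \cite{lns} contain another copy of normal play, but they are not a group.

Each of these works chooses a class and develops its theory. We go in the other direction: we assume only that a class has a good theory, and determine what the class can be. We define a universe $\W_x$, the games of wage $x$, for each $x\in[-\infty,\infty)$. For an arbitrary universe $\U$ of finite games we then prove the following.

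\begin{enumerate}
\item $\U$ has mean values if and only if $\U\subseteq\W_x$ for some $x$. This holds whenever $\U$ is a group, even if inverses are not assumed to be negatives (Theorem \ref{main}).
\item $\U$ behaves like normal play if and only if $\U\subseteq\W_x$ for some $x\geq0$ (Theorem \ref{normal}).
\item Suppose that $\U$ is a group, and has a position where one player cannot move and the other gains by moving first. Then $\U$ behaves like normal play (Corollary \ref{hot}).
\item A family of games generates a universe that behaves like normal play if and only if every two of its members do (Theorem \ref{test}).
\end{enumerate}

We do not determine which universes of negative wage are groups.

Some of our tools are old. Taxing moves is the idea behind cooling and chilling \cite{oh, ww, bw}. Our tax is the simple version used by Johnson, who noticed that a large subsidy on each move improves his invertible games \cite[Section 3.3]{wj}. The proofs in Section \ref{wages} adapt Milnor's argument and the standard proof of the mean value theorem. The coupons of Section \ref{general} are in the spirit of Berlekamp \cite{eb}, and the scores they define are a variant of the pass-allowed scores in \cite[Definition 10 and Lemma 3]{lns}. The main new step is to recover a tax from the algebra alone, by making games that are already in the universe act as coupons.

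\subsection{Scoring Play Games and Universes}

We use the model of \cite{fs, pt}, and all our games are finite. A game $G=\{G^L|G^S|G^R\}$ consists of a finite set of Left options, a real score $G^S$, and a finite set of Right options. As usual, $G^L$ and $G^R$ also stand for individual options.

A \emph{follower} of $G$ is a game reached from $G$ by zero or more moves, which need not alternate. The \emph{depth} $d(G)$ is the length of the longest such sequence. A \emph{Left end} is a game with no Left option, a \emph{Right end} is a game with no Right option, and an \emph{end} is a game of either kind. A game with no options is a \emph{number}, and is identified with its score. Negatives and disjunctive sums are given by
\begin{align*}
-G&=\{-G^R\,|\,-G^S\,|\,-G^L\},\\
G+H&=\{G^L+H,\,G+H^L\,|\,G^S+H^S\,|\,G^R+H,\,G+H^R\}.
\end{align*}
We write $G-H$ for $G+(-H)$, and $nG$ for the sum of $n$ copies of $G$.

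\begin{definition}
The final scores of $G$ are
$$L(G)=\begin{cases}G^S&\text{$G$ a Left end,}\\ \max R(G^L)&\text{otherwise,}\end{cases}
\qquad
R(G)=\begin{cases}G^S&\text{$G$ a Right end,}\\ \min L(G^R)&\text{otherwise.}\end{cases}$$
We call $G$ a \emph{zugzwang} if $L(G)<R(G)$. An end is \emph{hot} if $L(G)>R(G)$.
\end{definition}

In \cite{pt} these scores are written $G_F^{SL}$ and $G_F^{SR}$. We have $L(-G)=-R(G)$. Since the second player in $G-G$ can copy every move in the other component,
\begin{equation}\label{mirror}
L(G-G)\leq0\leq R(G-G).
\end{equation}

There are five outcome classes. A game is in $\n$ if $L(G)>0>R(G)$, in $\pre$ if $L(G)<0<R(G)$, and in $\ti$ if both final scores are $0$. Any other game is in $\lef$ if both final scores are at least $0$, and in $\ri$ if both are at most $0$.

\begin{definition}
A \emph{universe} is a set $\U$ of games that contains every number and is closed under options, negatives and sums. For $G,H\in\U$ we write $G\geq_\U H$ if
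$$L(G+X)\geq L(H+X)\quad\text{and}\quad R(G+X)\geq R(H+X)\quad\text{for all }X\in\U,$$
and $G\equiv_\U H$ if also $H\geq_\U G$. We say that $\U$ \emph{is a group} if for every $G\in\U$ there is a $G'\in\U$ with $G+G'\equiv_\U0$.
\end{definition}

The relation $\geq_\U$ is preserved by adding a game of $\U$, and is reversed by negation. Every family of games generates a universe. Including the numbers just means that play may start from any score. This is natural, because the options of a position with score $0$ usually have other scores.

\begin{definition}
A universe $\U$ \emph{behaves like normal play} if it has no game in $\pre$, and the outcome of every sum of two of its games is allowed by Table \ref{tab}.

It \emph{has mean values} if there is an additive function $m:\U\to\RR$ such that, for every finite $\mathcal F\subseteq\U$, both $L-m$ and $R-m$ are bounded on the set of all sums of members of $\mathcal F$, with repetition allowed.
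\end{definition}

\begin{table}[htb]
\begin{center}
\begin{tabular}{c|cccc}
$G+H$&$G\in\ti$&$G\in\lef$&$G\in\ri$&$G\in\n$\\\hline
$H\in\ti$&$\ti$&$\lef$&$\ri$&$\n$\\
$H\in\lef$&$\lef$&$\lef$&any&$\lef$, $\n$\\
$H\in\ri$&$\ri$&any&$\ri$&$\ri$, $\n$\\
$H\in\n$&$\n$&$\lef$, $\n$&$\ri$, $\n$&any
\end{tabular}
\end{center}
\caption{The outcome table found by Stewart for equal positive treasures.}\label{tab}
\end{table}

\subsection{An Example}

Two small boards will be used throughout. An edge with a Right ship at one end and treasure $a$ at the other is the game
$$E_a=\{.\,|\,0\,|\,-a\}.$$
A treasure $h$ lying between a Left ship and a Right ship is the game
$$S_h=\{h\,|\,0\,|\,-h\}.$$

One would like $E_1-E_1$ to be worth nothing. But let Left start on $n(E_1-E_1)+kE_2$, where $k\geq n$. She must collect her $n$ treasures of value $1$, and Right answers each with a treasure of value $2$. The final score is $-n$, whereas $L(kE_2)=0$.

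The trouble is that $E_1$ and $E_2$ disagree about the value of a spare move. We will show that a disagreement of this kind, suitably defined, is the only obstacle to mean values.

\section{Games With a Wage}\label{wages}

Suppose that a player has to pay the opponent $x$ points for each move. The final scores are then
\begin{align*}
L_x(G)&=\begin{cases}G^S&\text{if $G$ is a Left end,}\\ \max R_x(G^L)-x&\text{otherwise,}\end{cases}\\
R_x(G)&=\begin{cases}G^S&\text{if $G$ is a Right end,}\\ \min L_x(G^R)+x&\text{otherwise.}\end{cases}
\end{align*}
Here $x$ is any real number. Put $g_x(G)=L_x(G)-R_x(G)$. Since $L_x(-G)=-R_x(G)$, we have $g_x(-G)=g_x(G)$.

The player who starts makes either as many moves as the opponent, or one more. Hence, for $v\leq x$,
\begin{equation}\label{tax}
0\leq L_v(G)-L_x(G)\leq x-v,\qquad 0\leq R_x(G)-R_v(G)\leq x-v.
\end{equation}
In particular, $g_x(G)$ is continuous and non-increasing in $x$.

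\begin{definition}
For $x\in\RR$, a game $G$ \emph{has wage} $x$ if $g_x(H)\geq0$ for every follower $H$ of $G$, with equality whenever $H$ is an end. It has wage $-\infty$ if it has wage $x$ for all sufficiently negative real $x$. The set of games with wage $x$ is $\W_x$.
\end{definition}

A game may have one wage, many, or none. We have $g_x(E_a)=a-x$, so the only wage of $E_a$ is $a$. We have $g_x(S_h)=2h-2x$, so $S_h$ has every wage $x\leq h$. Milnor's games lie in $\W_0$. If every move in $G$ earns its player exactly $x$ points, then $L_x(H)=R_x(H)=H^S$ for each follower $H$, and so $G\in\W_x$.

\begin{lemma}\label{milnor}
Each $\W_x$ is a universe. If $x$ is real and $G,H\in\W_x$, then
\begin{align}
L_x(G+H)&\leq L_x(G)+L_x(H),& R_x(G+H)&\leq R_x(G)+L_x(H),\label{up}\\
R_x(G+H)&\geq R_x(G)+R_x(H),& L_x(G+H)&\geq L_x(G)+R_x(H).\label{down}
\end{align}
\end{lemma}

\begin{proof}
Let $x$ be real. We prove (\ref{up}) by induction on $d(G)+d(H)$; then (\ref{down}) follows by taking negatives.

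If $G+H$ is a Left end, the first inequality is an equality. Otherwise we may assume that Left has a best move in $G$, and then
$$L_x(G+H)=R_x(G^L+H)-x\leq R_x(G^L)-x+L_x(H)\leq L_x(G)+L_x(H).$$

For the second inequality, suppose first that $G$ has a Right option, and take a best one. Then
$$R_x(G+H)\leq L_x(G^R+H)+x\leq R_x(G)+L_x(H).$$
If $G$ is a Right end and $H$ is not, the same argument in $H$ gives $R_x(G+H)\leq L_x(G)+R_x(H)$. This suffices, because $L_x(G)=R_x(G)$ and $R_x(H)\leq L_x(H)$. If both are Right ends, then $R_x(G+H)=R_x(G)+R_x(H)\leq R_x(G)+L_x(H)$.

The set $\W_x$ contains the numbers and is closed under options and negatives. For $G,H\in\W_x$ the inequalities give
$$R_x(G+H)\leq R_x(G)+L_x(H)\leq L_x(G+H).$$
They also give $g_x(G+H)\leq g_x(G)+g_x(H)$. If $G+H$ is an end, then so are $G$ and $H$, and therefore $g_x(G+H)=0$. Every follower of $G+H$ is a sum of followers, so $G+H\in\W_x$.

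Finally, any two games of $\W_{-\infty}$ both lie in $\W_x$ for all sufficiently negative $x$. It follows that $\W_{-\infty}$ is a universe too.
\end{proof}

\begin{theorem}\label{mean}
For every $x\in[-\infty,\infty)$, the universe $\W_x$ has mean values, given by $m(G)=\lim_{n\to\infty}L(nG)/n$.
\end{theorem}

\begin{proof}
The formula for $m$ does not involve $x$, and every finite subset of $\W_{-\infty}$ has a common real wage. So we may assume that $x$ is real.

For $G\in\W_x$, let $\theta(G)$ be the largest of $0$ and the numbers $L_x(G^L)-x-R_x(G)$. We claim that a sum $X=G_1+\dots+G_r$ of games in $\W_x$ satisfies
\begin{equation}\label{gap}
0\leq g_x(X)\leq\max_i\theta(G_i).
\end{equation}
If $X$ is a Left end, then $g_x(X)=0$. Otherwise write $X=G_i+Y$, where Left has a best move in $G_i$. By Lemma \ref{milnor},
$$L_x(X)=R_x(G_i^L+Y)-x\leq R_x(Y)+L_x(G_i^L)-x,$$
and $R_x(X)\geq R_x(Y)+R_x(G_i)$. Subtracting proves the claim.

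The sequence $L_x(nG)$ is subadditive, the sequence $R_x(nG)$ is superadditive, and their difference is bounded by (\ref{gap}). After division by $n$ they therefore have a common limit $m(G)$, with $R_x(G)\leq m(G)\leq L_x(G)$. By (\ref{tax}), this is also the limit of $L(nG)/n$. The first inequalities of (\ref{up}) and (\ref{down}), applied to $nG$ and $nH$, show that $m(G+H)=m(G)+m(H)$. Lastly, by (\ref{tax}) and (\ref{gap}), both $L(X)$ and $R(X)$ are within $|x|+\max_i\theta(G_i)$ of $m(X)$.
\end{proof}

\section{Universes in General}\label{general}

Our main theorem is a strong converse to Theorem \ref{mean}.

\begin{theorem}\label{main}
For every universe $\U$, exactly one of the following holds.
\begin{itemize}
\item[(A)] $\U\subseteq\W_x$ for some $x\in[-\infty,\infty)$.
\item[(B)] There are a game $G\in\U$, a Left end $E\in\U$ with score $0$, and a real $c>0$ such that, for every $n\geq1$ and every game $H$,
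$$L\big(n(G-G)+(H-H)+kE\big)\leq-cn\quad\text{for all large }k.$$
\end{itemize}
Moreover, (A) holds if and only if $\U$ has mean values, and (A) holds whenever $\U$ is a group.
\end{theorem}

For the proof we give Right an unlimited supply of coupons, each worth $v$ points to him. On his turn he must either move or take a coupon, and play stops only when Left is stuck. The value $v$ may be negative. The final scores, with Left and Right starting respectively, are
\begin{align*}
\lambda_v(X)&=\begin{cases}X^S&\text{if $X$ is a Left end,}\\ \max\rho_v(X^L)&\text{otherwise,}\end{cases}\\
\rho_v(X)&=\min\big\{\lambda_v(X)-v,\ \lambda_v(X^R)\big\}.
\end{align*}
In the last line $X^R$ ranges over the Right options, if there are any.

\begin{lemma}\label{coupon}
The following hold for all games $X$ and $Y$.
\begin{itemize}
\item[(a)] $\lambda_v(X+Y)\leq\lambda_v(X)+\lambda_v(Y)$.
\item[(b)] $\lambda_v(X-X)\leq0$.
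\item[(c)] As a function of $v$, $\lambda_v(X)$ is continuous, non-increasing, and piecewise linear with finitely many pieces.
\item[(d)] If every option of $X$ lies in $\W_v$, then $\lambda_v(X)=L_v(X)$.
\item[(e)] $L(X)\leq\lambda_v(X)$ for all sufficiently negative $v$.
\end{itemize}
\end{lemma}

\begin{proof}
Each part is proved by induction on depth.

(a) We prove this together with $\rho_v(X+Y)\leq\rho_v(X)+\lambda_v(Y)$. If $X+Y$ is a Left end, then (a) is an equality. Otherwise we may assume that a best Left move is in $X$, and
$$\lambda_v(X+Y)=\rho_v(X^L+Y)\leq\rho_v(X^L)+\lambda_v(Y)\leq\lambda_v(X)+\lambda_v(Y).$$
If $\rho_v(X)=\lambda_v(X^R)$, the inequality for $\rho_v$ follows from (a) for $X^R$ and $Y$. If $\rho_v(X)=\lambda_v(X)-v$, it follows from (a) for $X$ and $Y$, which we have just proved.

(b) If $X$ is a number, the value is $0$. Otherwise Left has a move, and Right can answer each of her moves by moving to $X'-X'$ for an option $X'$ of $X$.

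(c) These properties are preserved by finite maxima, finite minima and subtraction of $v$.

(d) We prove this together with the statement that $\rho_v(X)=R_v(X)-v$ for $X\in\W_v$. That statement for the Left options gives $\lambda_v(X)=L_v(X)$. Now let $X\in\W_v$. If $X$ is a Right end, then $\rho_v(X)=L_v(X)-v=R_v(X)-v$. Otherwise $\rho_v(X)=\min\{L_v(X)-v,\,R_v(X)-v\}=R_v(X)-v$.

(e) Let $v\leq L(X')-R(X')$ for all followers $X'$ of $X$. We show that $L\leq\lambda_v$ and $R\leq\rho_v$ on these followers. The first inequality at $X'$ follows from the second at its Left options. Then $R(X')\leq L(X')-v\leq\lambda_v(X')-v$, and $R(X')\leq L(K)\leq\lambda_v(K)$ for each Right option $K$ of $X'$. Hence $R(X')\leq\rho_v(X')$.
\end{proof}

We will imitate the coupons by copies of a real game. Right may run out of these copies, and the next lemma limits the damage when he does.

\begin{lemma}\label{damage}
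For every $w\in\RR$ and every game $X$ there is a constant $C(X)$, which also depends on $w$, such that $L(X+Y)\leq L_w(Y)+C(X)$ for all $Y\in\W_w$.
\end{lemma}

\begin{proof}
Let $B(X)$ be the largest score of a follower of $X$, plus $|w|d(X)$. Then $X^S\leq B(X)$, and $B(X')+|w|\leq B(X)$ for each option $X'$ of $X$. We show by induction on $d(X)+d(Y)$ that
$$L_w(X+Y)\leq L_w(Y)+B(X),\qquad R_w(X+Y)\leq R_w(Y)+B(X).$$
By (\ref{tax}) we can then take $C(X)=B(X)+|w|$.

Each inequality is clear if the player to move has no move in the sum. A Left move in $Y$ gives
$$R_w(X+Y^L)-w\leq R_w(Y^L)-w+B(X)\leq L_w(Y)+B(X).$$
A Left move in $X$ gives
$$R_w(X^L+Y)-w\leq R_w(Y)+B(X^L)+|w|\leq L_w(Y)+B(X).$$
If Right can move in $Y$, then his best move there gives
$$L_w(X+Y^R)+w\leq L_w(Y^R)+w+B(X)=R_w(Y)+B(X).$$
If he cannot, then $L_w(Y)=R_w(Y)$, and any move in $X$ gives
$$L_w(X^R+Y)+w\leq L_w(Y)+B(X^R)+|w|\leq R_w(Y)+B(X).$$
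This covers all cases.
\end{proof}

\begin{lemma}\label{imitate}
Let $w<v$ be real. Let $E$ be a Left end with score $0$ that has a Right option $K\in\W_w$ with $L_w(K)<-v$. Then, for every game $X$,
$$L(X+kE)\leq\lambda_v(X)\quad\text{for all large }k.$$
\end{lemma}

\begin{proof}
By Lemma \ref{coupon}(d), $\lambda_w(K)=L_w(K)=-v-\delta$ for some $\delta>0$. We describe a strategy for Right. Until the copies of $E$ are used up, the position on Left's turn will have the form $Z+Y+jE$. Here $Z$ is a follower of $X$, and $Y\in\W_w$ is what remains of the copies of $E$ in which Right has moved. Right will ensure that
\begin{equation}\label{pot}
\Phi:=\lambda_v(Z)+\lambda_w(Y)\leq\lambda_v(X)-(k-j)\delta.
\end{equation}
This holds at the start, with $Z=X$, $Y=0$ and $j=k$.

Suppose that $j\geq1$. If Left has no move, then the game ends with score $Z^S+Y^S=\Phi\leq\lambda_v(X)$, as required. She cannot move in $E$, so two cases remain.

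\noindent\textbf{Case 1}: Left moves from $Z$ to $Z'$.

We have $\rho_v(Z')\leq\lambda_v(Z)$. If a Right option of $Z'$ attains $\rho_v(Z')$, then Right plays it, and $\Phi$ has not increased. Otherwise $\lambda_v(Z')=\rho_v(Z')+v\leq\lambda_v(Z)+v$. Right then moves from one copy of $E$ to $K$, and we replace $Y$ by $Y+K$. By Lemma \ref{coupon}(a), $\lambda_w(Y+K)\leq\lambda_w(Y)-v-\delta$. So $j$ has dropped by one, and $\Phi$ by at least $\delta$.

\noindent\textbf{Case 2}: Left moves from $Y$ to $Y'$.

If a Right option of $Y'$ attains $\rho_w(Y')$, then Right plays it, and again $\Phi$ has not increased. Otherwise $\lambda_w(Y')\leq\lambda_w(Y)+w$. Right moves from one copy of $E$ to $K$, and we replace $Y$ by $Y'+K$. Then
$$\lambda_w(Y'+K)\leq\lambda_w(Y)+w-v-\delta\leq\lambda_w(Y)-\delta.$$

In both cases the new $Y$ lies in $\W_w$ by Lemma \ref{milnor}, and (\ref{pot}) still holds.

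If $j$ reaches $0$, then Right plays optimally in what is left. Let $D$ be the maximum of $C(Z)-\lambda_v(Z)$ over all followers $Z$ of $X$, where $C$ is given by Lemma \ref{damage}. This does not depend on $k$. Since $L_w(Y)=\lambda_w(Y)$, the final score is at most
$$L(Z+Y)\leq\lambda_w(Y)+C(Z)\leq\Phi+D\leq\lambda_v(X)-k\delta+D.$$
So every $k\geq D/\delta$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We first assume that (B) fails, and prove (A). Put
$$h_v(G)=\lambda_v(G)+\lambda_v(-G),\qquad V=\{v\in\RR: h_v(G)\geq0\text{ for all }G\in\U\}.$$
By Lemma \ref{coupon}(a) and (b),
\begin{equation}\label{hsum}
\lambda_v\big(n(G-G)+(H-H)\big)\leq nh_v(G).
\end{equation}
By Lemma \ref{coupon}(d), applied to $G$ and to $-G$,
\begin{equation}\label{hg}
h_v(G)=g_v(G)\quad\text{if every option of $G$ lies in }\W_v.
\end{equation}

\noindent\textbf{Step 1}: For each $G\in\U$, we have $h_v(G)\geq0$ for all sufficiently negative $v$.

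Suppose not. As $h_v(G)$ is non-increasing in $v$, it is negative for every $v$. By Lemma \ref{coupon}(c), it then equals a constant $-c<0$ for all sufficiently negative $v$. Now (\ref{hsum}) and Lemma \ref{coupon}(e) give (B) with $E=0$, which is a contradiction.

\noindent\textbf{Step 2}: Let $w$ be real. If $E\in\U$ is an end whose options lie in $\W_w$, and $g_w(E)>0$, then $V$ contains a number larger than $w$.

After taking the negative if necessary, and adding a number, we may assume that $E$ is a Left end with score $0$. Then $R_w(E)<0$, so $E$ has a Right option $K$ with $L_w(K)<-w$. Choose $v$ with $w<v<-L_w(K)$. If $h_v(G)=-c<0$ for some $G\in\U$, then (\ref{hsum}) and Lemma \ref{imitate} give (B). Hence $v\in V$.

\noindent\textbf{Step 3}: If $V$ is empty, then $\U\subseteq\W_{-\infty}$.

We use induction on the depth of $G\in\U$. For all sufficiently negative $w$, the options of $G$ lie in $\W_w$, and $h_w(G)\geq0$ by Step 1. For these $w$ we have $g_w(G)\geq0$ by (\ref{hg}). If $G$ is an end, then equality holds by Step 2. So $G\in\W_w$.

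\noindent\textbf{Step 4}: If $V$ is not empty, then $\U\subseteq\W_x$ for a real $x$.

This is trivial if $\U$ consists of numbers. Otherwise $\U$ contains a game $G$ of depth one, and $h_v(G)=g_v(G)$ tends to $-\infty$ as $v\to\infty$. Thus $V$ is bounded above. It is closed by Lemma \ref{coupon}(c), so it has a largest element $x$.

Again we use induction on the depth of $G\in\U$. If the options of $G$ lie in $\W_x$, then $g_x(G)=h_x(G)\geq0$. If $G$ is an end, then equality holds by Step 2 and the choice of $x$. So $G\in\W_x$.

We have shown that (A) or (B) holds. By Theorem \ref{mean}, (A) implies that $\U$ has mean values. It remains to show that (B) fails if $\U$ has mean values or is a group.

Suppose that $\U$ has mean values. Since $L(kE)=0$ for all $k$, we have $m(E)=0$. Applying (\ref{mirror}) to $nG$ for all $n$ gives $m(G-G)=0$. So $L(n(G-G)+kE)$ is bounded over all $n$ and $k$, and (B) fails for $H=0$.

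Suppose that $\U$ is a group. Choose $H\in\U$ with $G+H\equiv_\U0$. Then also $-(G+H)\equiv_\U0$, and so $(G-G)+(H-H)\equiv_\U0$. For $n=1$, the left side of (B) is therefore $L(kE)=0$, and (B) fails.
\end{proof}

In particular, a mean value theorem like Hanner's holds in every universe that is a group.

\subsection{Comparison With Normal Play}

We can now answer Stewart's first question. Three natural meanings of ``like normal play'' turn out to agree: his outcome table, the group structure found by Milnor, and Conway's rule for comparing games.

\begin{theorem}\label{normal}
For a universe $\U$ the following are equivalent.
\begin{enumerate}
\item[(1)] $\U$ behaves like normal play.
\item[(2)] $\U$ is a group and contains no zugzwang.
\item[(3)] For all $G,H\in\U$, we have $G\geq_\U H$ if and only if $R(G-H)\geq0$.
\item[(4)] $\U\subseteq\W_x$ for some real $x\geq0$.
\end{enumerate}
When they hold, the inverse of $G$ is $-G$.
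\end{theorem}

\begin{proof}
\textbf{(4) implies (3)}. We first show that, for $x\geq0$ and $G,H\in\W_x$, the inequalities (\ref{up}) also hold without the tax:
$$L(G+H)\leq L(G)+L(H),\qquad R(G+H)\leq R(G)+L(H).$$
The induction of Lemma \ref{milnor} applies with tax $0$, except for the second inequality when $G$ is a Right end. In that case $R_x(G)=G^S=R(G)$. Since $x\geq0$, (\ref{tax}) and (\ref{up}) give
$$R(G+H)\leq R_x(G+H)\leq R_x(G)+L_x(H)\leq R(G)+L(H).$$
This completes the induction. Taking negatives, we find for all $X,T\in\U$ that
$$L(X+T)\geq L(X)+R(T),\qquad R(X+T)\geq R(X)+R(T).$$
Hence $R(T)\geq0$ implies $T\geq_\U0$. By (\ref{mirror}) this applies to $H-H$. That game is its own negative, so $H-H\equiv_\U0$.

If $R(G-H)\geq0$, it follows that $G\equiv_\U H+(G-H)\geq_\U H$. Conversely, if $G\geq_\U H$, then $R(G-H)\geq R(H-H)\geq0$.

\noindent\textbf{(3) implies (1)}. Every $G\in\U$ is at least the number $R(G)$ in the order $\geq_\U$. So $L(G)\geq R(G)$, and there is no game in $\pre$. By (\ref{mirror}) and (3) we have $G-G\equiv_\U0$. Thus $\U$ modulo $\equiv_\U$ is a partially ordered abelian group, in which the inverse of $G$ is $-G$.

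Also, $G\geq_\U0$ exactly when $R(G)\geq0$, and $0\geq_\U G$ exactly when $L(G)\leq0$. So $\ti$, $\lef$, $\ri$ and $\n$ consist respectively of the games that are zero, positive, negative, and incomparable with zero. With this reading, Table \ref{tab} holds in every partially ordered abelian group.

\noindent\textbf{(1) implies (2)}. Adding a suitable number to a zugzwang gives a game in $\pre$, so there is no zugzwang. By (\ref{mirror}), $G-G\in\ti$ for every $G\in\U$. By the table, $(G-G)+X-s$ and $X-s$ have the same outcome, for every $X\in\U$ and every number $s$.

In the absence of zugzwangs, $L>0$ holds exactly on $\lef\cup\n$, and $R<0$ holds exactly on $\ri\cup\n$. Varying $s$, we see that adding $G-G$ changes neither final score of $X$. So $G-G\equiv_\U0$.

\noindent\textbf{(2) implies (4)}. If $\U$ has no hot end, then $\U\subseteq\W_0$ by the definition of $\W_0$. Suppose that $E\in\U$ is a hot end. For $w\leq0$ we have $g_w(E)\geq g_0(E)>0$, so every wage of $E$ is positive. By Theorem \ref{main}, $\U\subseteq\W_x$ for some $x$, and so $x>0$.
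\end{proof}

When there is a hot end, the last part of the proof uses only alternative (A) of Theorem \ref{main}. So a single hot end makes the assumption about zugzwangs unnecessary.

\begin{corollary}\label{hot}
For a universe $\U$ that contains a hot end, the following are equivalent: $\U$ is a group; $\U$ has mean values; $\U$ behaves like normal play; $\U\subseteq\W_x$ for some $x>0$.
\end{corollary}

\begin{corollary}\label{max}
The maximal universes that behave like normal play are exactly the $\W_x$ with $0\leq x<\infty$, and these are all different. For each such $x$, the universe $\W_x$ contains every universe that is a group and contains $E_x$.
\end{corollary}

\begin{proof}
The only wage of $E_x$ is $x$, so none of these universes contains another. The first statement now follows from Theorem \ref{normal}, and the second from Theorem \ref{main}.
\end{proof}

\subsubsection*{Some Remarks}

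Consider all positions of Pirates and Treasure whose treasures come from a non-empty set $A\subseteq\RR$. These include $E_a$ for each $a\in A$. So the universe they generate has mean values if and only if $A$ has a single element $x$, and it behaves like normal play if and only if, in addition, $x\geq0$. In that case the table holds for all starting scores, and $\W_x$ is the largest group in which these positions can be placed. For instance, we may add the board $S_h$ exactly when $h\geq x$.

Multiplying all scores by a positive constant shows that the groups given by $\W_x$, $x>0$, are isomorphic. Up to scale there are therefore just two maximal theories. One is $\W_0$, which extends Milnor's games. The other is $\W_1$, which contains Stewart's copy of normal play \cite{tame}. It also contains games in which points can be traded against the last move.

\begin{example}
Let $0<\varepsilon<1$, and let $K=\{-\varepsilon,E_1\,|\,-1\,|\,.\}$ and $F=\{.\,|\,0\,|\,K\}$. Then $L_1(K)=R_1(K)=-1$ and $L_1(F)=R_1(F)=0$, so $F\in\W_1$. We have $R(E_1+jF)=-1$ for all $j\geq0$, since Right can end the game by moving in $E_1$, and by (\ref{tax}) he can do no better. By induction,
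$$R(nF)=\max\{-\varepsilon+R((n-1)F),\,-1\}=-\min\{n\varepsilon,1\}.$$
So Left pays $\varepsilon$ in each copy to keep the last move, unless it is cheaper to give that move up.
\end{example}

\subsection{Comparison With Mis\`ere Play}

Mis\`ere play appears at negative wages. Take any finite game tree, start at score $0$, and make every move cost its player $x>0$ points. The resulting game lies in $\W_{-x}$. Left, moving first, finishes with $0$ if she wins under mis\`ere rules, and with $-x$ otherwise. This includes Pirates and Treasure with all treasures equal to $-x$.

A negative wage gives mean values, but it does not force $G-G$ to be zero. Both $S_{-1}$ and $E_{-1}$ lie in $\W_{-1}$, yet $L(S_{-1}-S_{-1}+E_{-1})=-1$ and $L(E_{-1})=0$.

On the other hand, negative wages are needed in Theorem \ref{main} even for groups. The universe generated by $S_{-1}$ consists of the games $s+nS_{-1}$, whose final scores depend only on $s$ and the parity of $n$. It is a group, and all of its wages are at most $-1$.

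Stewart's second question was whether changing the sign of the points always turns a game that behaves like normal play into one that behaves like mis\`ere play. His test for the latter is that the player who moves last does not win. The answer is no.

\begin{theorem}\label{misere}
The boards $S_3$ and $E_1$ generate a universe that behaves like normal play. The boards $S_{-3}$ and $E_{-1}$ generate a universe without mean values. In it there is a position with score $0$ on which Right moves last in every line of play, and wins whoever starts.
\end{theorem}

\begin{proof}
Both $S_3$ and $E_1$ have wage $1$. The only wage of $E_{-1}$ is $-1$, while every wage of $S_{-3}$ is at most $-3$. The first two statements follow from Theorems \ref{normal} and \ref{main}.

Now consider $X=S_{-3}+2E_{-1}$. Left has at most one move, and Right always has a reply to it, so Right moves last. If Left starts, the final score is $-3+1=-2$. If Right starts in a copy of $E_{-1}$, the final score is $1-3+1=-1$. So Right wins in both cases.
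\end{proof}

\section{Complexity}

Whether a family of games behaves like normal play is a question about infinitely many sums. The classification lets us answer it without playing any of them.

\begin{theorem}\label{test}
A family of games generates a universe that behaves like normal play if and only if every subfamily of at most two games does. The same is true for having mean values. For a finite family, given as an explicit graph of all its followers with rational scores, both properties can be decided in polynomial time.
\end{theorem}

\begin{proof}
Let $I(G)\subseteq[-\infty,\infty)$ be the set of wages of $G$. Each $\W_x$ is a universe. So, by Theorems \ref{main} and \ref{normal}, the generated universe has mean values exactly when the sets $I(G)$ have a common point. It behaves like normal play exactly when the sets $I(G)\cap[0,\infty)$ have one. Numbers have every wage, so we may assume that the family is non-empty and contains no numbers.

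Recall that $g_x(H)$ is continuous and non-increasing in $x$. Each condition $g_x(H)\geq0$ or $g_x(H)=0$ therefore defines a closed interval of $\RR$. A follower of depth one bounds $I(G)$ from above, and $-\infty\in I(G)$ exactly when the real wages are unbounded below. So $I(G)$ is a compact interval of the extended line, possibly empty. If any two intervals in such a family meet, then the infimum of their right endpoints lies in all of them. This proves the statements about pairs.

Now let the family be finite, and suppose that it has a common wage. Then it has a largest common wage $b$, which is real. A condition $g_x(H)\leq0$ remains true as $x$ increases. So some follower $H$ has $g_b(H)=0$, and $g_x(H)<0$ for $x>b$. Just to the right of $b$ we have $g_x(H)=s-s'-jx$, where $s$ and $s'$ are scores of followers and $j\in\{0,1,2\}$. By continuity $j\neq0$, and $b=(s-s')/j$.

This leaves quadratically many candidates for $b$. For each one we compute $L_x$ and $R_x$ in a single pass through the graph, and check the definition of a wage. There are mean values if and only if some candidate succeeds. The universe behaves like normal play if and only if a non-negative candidate succeeds.
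\end{proof}

The running time is measured in the size of the game graph, which may be much larger than the board.

\section{Conclusion}

The common treasure $x$ in Stewart's example is part of a general law. A universe of finite scoring games has mean values exactly when its games share a wage, possibly $-\infty$, and every universe that is a group has one. It behaves like normal play exactly when that wage can be taken to be non-negative.

The groups that remain to be described contain zugzwangs and have no hot ends. Among them are Johnson's invertible games \cite{wj}, and groups that come from mis\`ere play, such as those studied in \cite{mr}. We end with this problem.

\begin{problem}
For $-\infty\leq x<0$, which universes contained in $\W_x$ are groups? Is the inverse of $G$ in such a group always $-G$?
\end{problem}

\end{document}
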